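\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}[1]{\mathbf{#1}}
\def\Diag{{\rm Diag}}
\def\Lip{{\rm Lip}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}{\noindent{\bf Proof }}{$\ \ \ \diamondsuit$\medskip}

\begin{document}
\title{The Linear Convergence Factor of Generalized Symmetric ADMM Is Inapproximable, with an Optimal Gap for Classical ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\small\bf Abstract}\vskip 1mm
The generalized symmetric ADMM is known to converge linearly, for suitable parameters, when the subdifferentials are piecewise linear and the constraint sets are polyhedra. We ask how close an estimate computed from the problem data can come to the true convergence factor. For every algebraic choice of parameters in the known convergence region, no algorithm estimates the asymptotic number of iterations per digit within any constant factor. For two blocks, a unit second dual stepsize and no proximal terms, we obtain the optimal gap. If the objectives are piecewise quadratic with curvatures between $\beta/L$ and $\beta L$, where $\beta$ is the penalty, an elementary Lipschitz estimate confines the factor to an interval. We prove that no algorithm can tell factors near its left end from factors near its right end. For the classical ADMM and $L=200$, it is undecidable whether the factor is at most $0.01$ or at least $0.99$. The proofs rest on an example with only two quadratic pieces whose factor jumps across the same gaps.

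\section{Introduction}
We consider the grouped separable convex program
\begin{equation}\label{Prob}
\min\Big\{\sum_{i=1}^pf_i(x_i)+\sum_{j=1}^qg_j(y_j)\ \Big|\ \mathcal A\m x+\mathcal B\m y=c,\ x_i\in\mathcal X_i,\ y_j\in\mathcal Y_j\Big\}.
\end{equation}
Here $\mathcal X_i,\mathcal Y_j$ are polyhedra, and the blocks of $\mathcal A=[A_1,\dots,A_p]$ and $\mathcal B=[B_1,\dots,B_q]$ have full column rank. For $\beta>0$, the augmented Lagrangian $\mathcal L_\beta(\m x,\m y,\lambda)$ is the objective plus $-\langle\lambda,\mathcal A\m x+\mathcal B\m y-c\rangle+\frac\beta2\|\mathcal A\m x+\mathcal B\m y-c\|^2$. The Generalized Symmetric ADMM (\textbf{GS-ADMM}) of Bai, Li, Xu and Zhang \cite{BLXZ} updates $\m w^k=(\m x^k,\m y^k,\lambda^k)$ by
\[
\left\{\begin{array}{l}
x_i^{k+1}=\arg\min\limits_{x_i\in\mathcal X_i}\mathcal L_\beta(x_1^k,\dots,x_i,\dots,x_p^k,\m y^k,\lambda^k)+\frac{\sigma_1\beta}2\|A_i(x_i-x_i^k)\|^2,\\
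\lambda^{k+\frac12}=\lambda^k-\tau\beta(\mathcal A\m x^{k+1}+\mathcal B\m y^k-c),\\
y_j^{k+1}=\arg\min\limits_{y_j\in\mathcal Y_j}\mathcal L_\beta(\m x^{k+1},y_1^k,\dots,y_j,\dots,y_q^k,\lambda^{k+\frac12})+\frac{\sigma_2\beta}2\|B_j(y_j-y_j^k)\|^2,\\
\lambda^{k+1}=\lambda^{k+\frac12}-s\beta(\mathcal A\m x^{k+1}+\mathcal B\m y^{k+1}-c).
\end{array}\right.
\]
It converges for $\sigma_1>p-1$, $\sigma_2>q-1$ and stepsizes in
\[
\mathcal G=\{(\tau,s)\mid \tau+s>0,\ \tau^2+s^2+\tau s<\tau+s+1\}.
\]
On the triangle $\mathcal D=\{\tau<1,\ s<1,\ \tau+s>0\}\subset\mathcal G$, Bai, Chang, Li and Xu \cite{BCLX} obtained R-linear convergence when all $\partial f_i,\partial g_j$ are piecewise linear. Their rate is built from an error bound constant and the extreme eigenvalues of several matrices. For a problem $P$ with a unique saddle point $\m w^*$, it is an upper estimate of the \emph{convergence factor}
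\[
\varrho(P)=\sup_{\m w^0}\ \limsup_{k\to\infty}\|\m w^k-\m w^*\|^{1/k}.
\]
The asymptotic number of iterations per digit is proportional to $1/|\log\varrho(P)|$. Two questions arise. (1) Can the estimate in \cite{BCLX} be replaced by a formula or procedure that gives this number up to a constant factor? (2) How much can be computed about $\varrho(P)$ beyond the bounds valid for a whole class of problems?

Theorem \ref{ThB} answers the first question negatively for all algebraic $(\tau,s)\in\mathcal G$, $\sigma_1,\sigma_2\ge0$ and $\beta>0$. Theorem \ref{ThA} settles the second for two blocks, $s=1$, $|\tau|<1$, $\sigma_1=\sigma_2=0$ and curvatures in $[\beta/L,\beta L]$. There $\varrho(P)$ lies in an explicit interval $[\rho_-,\rho_+]$, and \emph{no} two thresholds inside it can be separated. Thus no algorithm has a smaller worst-case error than the one that ignores the data and returns the midpoint.

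\subsection{Relationship to related works}
With two blocks and no proximal terms, GS-ADMM is the symmetric ADMM \cite{HMY}. For $s=1$ it is the relaxed ADMM of \cite{EB}, and for $(\tau,s)=(0,1)$ the classical ADMM. Linear convergence of the latter on piecewise linear-quadratic problems was proved in \cite{YH}. Rates over smooth strongly convex classes go back to \cite{LM}, and tight or nearly tight ones appear in \cite{GB,NLRPJ}. Tightness there means that some member of the class attains the bound, which leaves room for better bounds on individual problems. Such bounds exist for quadratic programs \cite{RD}, and under uniqueness and strict complementarity the local rate can be read from the eigenvalues of one matrix \cite{Boley}. Our results limit every such refinement on the class treated in \cite{BCLX}.

The closest negative result that we use as a model is due to Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT}. They deduced from Hooper's theorem \cite{Hooper} that stability of saturated linear systems is undecidable. Like them, we use Hooper's theorem and the affine coding of Turing machines \cite{Moore}. Our maps, however, must be ADMM iterations with prescribed curvature bounds, and all their trajectories must be almost as fast as these bounds allow whenever the machine is mortal.

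Our mechanism is modelled on the delay equation $u'(t)=-\gamma u(t-1)$, which has positive solutions for $\gamma=1/e$ and none for larger $\gamma$; see \cite{GL}. We also borrow Bennett's history register \cite{Bennett}, factorization into positive definite matrices \cite{Ballantine}, and Wilson's idea of a plug that stops a drift on a prescribed set \cite{Wilson}.

\subsection{Notations and organizations}
A \emph{spline} is a $C^1$ function that is a polynomial of degree at most two on each of finitely many polyhedra covering the space. Its gradient is piecewise linear, and its \emph{Hessians} are those of its full-dimensional pieces. It is \emph{homogeneous} if it is positively homogeneous of degree two. A problem is \emph{algebraic} if its objectives are convex splines and all its data are real algebraic numbers. Such a problem is a finite input for an algorithm. The parameters of GS-ADMM are always assumed algebraic.

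The \emph{rate} of a sequence is $\limsup\|z_k\|^{1/k}$. We put $u_+=\max\{u,0\}$, and $a_k\asymp b_k$ means that $a_k/b_k$ eventually lies between two positive constants. The Lipschitz constant is denoted by $\Lip$, and $e_i$ is the $i$th unit vector.

Section 2.1 reduces GS-ADMM to a simpler recursion. Section 2.2 constructs a slow trajectory that any persistent loss destroys. Section 2.3 simulates a Turing machine by a small perturbation. Section 2.4 makes simulation errors cause such a loss and proves the theorems. Section 3 concludes.

\section{Main results}
All our examples have the form
\begin{equation}\label{two}
\min\{f(x)+g(y)\mid x-y=0,\ y\in\mathcal Y\}.
\end{equation}
Larger $p,q$ are obtained by adding scalar blocks constrained to $\{0\}$, which do not affect the iteration. After dividing $f,g,\lambda$ by $\beta$, we may assume $\beta=1$ in the proofs. We treat two cases together.

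\medskip\noindent
\textbf{Case A.} Here $s=1$, $|\tau|<1$, $\sigma_1=\sigma_2=0$, and $L>1$ is algebraic. Let $\mathcal P_L$ be the class of algebraic problems (\ref{two}) in which $\mathcal Y$ is the whole space and the Hessians of $f$ and $g$ lie between $(\beta/L)I$ and $\beta LI$. Put
\begin{equation}\label{nuh}
\nu=\frac{1-\tau}2,\qquad \delta=\frac{L-1}{L+1},\qquad h=(1-\nu)\delta^2 .
\end{equation}
\textbf{Case B.} Here $(\tau,s)\in\mathcal G$ and $\sigma_1,\sigma_2\ge0$. The number $h>0$ is a small rational, and $\nu=1-h$.

\medskip\noindent
In both cases $D$ denotes the operator $Dz_k=(z_{k+1}-\nu z_k)/h$.

\subsection{A normal form of the iteration}

\begin{lemma}\label{normal}
Let $0<\Lambda<1$, let $J$ be a symmetric matrix with $J^2=I$, and let $\Psi$ be a homogeneous spline with $\Lip(\nabla\Psi)\le\Lambda$. In Case B, let $h$ be small enough in terms of $\Lambda$ and the parameters. Then there is a problem (\ref{two}), with $f$ a strongly convex spline and with unique saddle point $0$, whose factor is the supremum of the rates of the solutions $(z_k,\xi_k)$ of
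\begin{equation}\label{rec}
\begin{array}{c}
X_k=z_k+F\xi_k,\qquad Dz_k=J\nabla\Psi(X_k)-F\xi_k,\\[1mm]
\xi_{k+1}=\Theta\xi_k+hE\big(\nabla\Psi(X_k)-JX_k\big).
\end{array}
\end{equation}
In Case A, $\xi$ is absent. In Case B, $\|\Theta\|<1$, and $\Theta,E,F$ act coordinatewise in an eigenbasis of $J$, through blocks depending only on the eigenvalue $\pm1$ and the parameters of GS-ADMM. If $J,\Psi$ have algebraic data, the problem is algebraic and computable from them, and in Case A it lies in $\mathcal P_L$.
\end{lemma}
\begin{proof}
The $x$-update is $x^{k+1}=((1+\sigma_1)I+\nabla f)^{-1}X_k$, where $X_k=\lambda^k+y^k+\sigma_1x^k$. By Legendre duality, the gradient of any spline with Hessians strictly between $0$ and $I/(1+\sigma_1)$ is such an inverse map, for a strongly convex spline $f$. We define $f$ by prescribing this map. It will fix $0$, so $\nabla f(0)=0$, and with our choices of $g$ the only saddle point is $0$.

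\emph{Case A.} Let $R_f=2(I+\nabla f)^{-1}-I$, and define $R_g$ likewise. For $k\ge1$, the vector $\omega_k=y^k-\lambda^k$ satisfies $y^k=(I+\nabla g)^{-1}\omega_k$ and $X_k=R_g\omega_k$. Substituting in $\omega_{k+1}=(1+\tau)x^{k+1}-\lambda^k-\tau y^k$ gives
\begin{equation}\label{DR}
\omega_{k+1}=\nu\omega_k+(1-\nu)R_fR_g\omega_k .
\end{equation}
Every solution of (\ref{DR}) arises from some starting point, and $\m w^{k+1}$ is a Lipschitz function of $\omega_k$. Choose $R_f=\delta\nabla\Psi$ and $R_g=\delta J$. The Hessians of $f$ and $g$ then lie between $I/L$ and $LI$. Multiplying (\ref{DR}) by $\delta J$ gives (\ref{rec}).

\emph{Case B.} Take $J$ diagonal, $g=0$ and $\mathcal Y=\{y\mid Jy=y\}$, and put $T=\tau+s$. On a coordinate where $J$ has sign $j$, write the $x$-update as $x^{k+1}=a_jX_k+v_k$, with $a_+=1/(1+\sigma_1)$ and $a_-=0$. We claim that, in suitable linear coordinates, the iteration reads
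\begin{equation}\label{scalar}
z_{k+1}=z_k+\kappa_jv_k,\qquad \xi_{k+1}=\Theta_j\xi_k+E_jv_k,\qquad X_k=z_k+F_j\xi_k,
\end{equation}
where $\kappa_+>0>\kappa_-$, $\|\Theta_j\|<1$, and $\xi$ has at most two entries.

For $j=-$ we have $y^k=0$, $x^{k+1}=v_k$ and $\lambda^{k+1}=\lambda^k-Tv_k$. So we take $z=\lambda$ and $\xi=x$.

For $j=+$, consider the scalar iteration with $f(x)=\gamma x^2/2$. Its characteristic polynomial is a multiple of
\[
(t-1)\pi(t)+\gamma t\,[\,t(t-1+T)+\sigma_2(t-1)^2\,],
\]
where, with $\mu=(1-\tau)(1-s)$,
\[
\pi(t)=t(t-\mu)+(\sigma_1+\sigma_2)t(t-1+T)+\sigma_1\sigma_2(t-1)^2 .
\]
On $\mathcal G$ we have $T^2-T-1<\tau s\le T^2/4$, so $0<T<2$ and $|\mu|<1$. Hence $\pi(\pm1)>0$, and $\pi(0)\ge0$ is smaller than the leading coefficient. Both roots of $\pi$ therefore lie in the open unit disc. Splitting off the simple eigenvalue $1$ at $\gamma=0$ gives (\ref{scalar}). The number $\kappa_+$ is the derivative of this eigenvalue with respect to the slope $1/(1+\sigma_1+\gamma)$. It is positive because the derivative with respect to $\gamma$ is $-T/\pi(1)$.

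Now let $S=\Diag(|\kappa_j|^{-1/2})$ and prescribe $v=hS(\nabla\Psi(SX)-JSX)$. The Jacobians of the $x$-update are $\Diag(a_j)+hS(\nabla^2\Psi-J)S$. The matrix $\nabla^2\Psi-J$ has norm at most $2$. Its $+$ block is at most $-(1-\Lambda)I$, and its $-$ block is at least $(1-\Lambda)I$. By Schur complements, the Jacobians lie strictly between $0$ and $a_+I$ for small $h$. Renaming $SX,Sz$ as $X,z$ gives (\ref{rec}).
\end{proof}

We record one consequence for Case B. On a single coordinate of sign $j$ with $\Psi=j\zeta X^2/2$, the matrix of (\ref{rec}) is
\[
\left[\begin{array}{cc}\nu+h\zeta&O(h)\\O(h)&\Theta_j+O(h)\end{array}\right].
\]
It has a simple dominant eigenvalue $\nu+h\zeta+O(h^2)$, with left and right eigenvectors $(1,O(h))$. Replacing $\zeta$ by a \emph{corrected value} $\zeta^{(j)}=\zeta+O(h)$ makes this eigenvalue exactly $\nu+h\zeta$. Since $\zeta$ enters through a rank-one term, $\zeta^{(j)}$ solves a linear equation and is algebraic when $\zeta$ is. In Case A we put $\zeta^{(j)}=\zeta$.

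\subsection{A fragile slow trajectory}
Fix rational numbers satisfying
\begin{equation}\label{zeta}
-\zeta_2<\zeta_0<\zeta_1\le0<\zeta_2<\Lambda<1,\qquad \rho_i:=\nu+h\zeta_i>0 .
\end{equation}
Put $a=-\zeta_0/\zeta_2\in(0,1)$ and $d=\zeta_2-\zeta_0$. With $Z$ the $m\times m$ lower shift, define
\[
N=\zeta_2(Z-aI)(I-aZ)^{-1}=\zeta_0I+\zeta_2(1-a^2)(Z+aZ^2+\cdots).
\]
We have $\|N\|\le\zeta_2$, because $\|(I-aZ)x\|^2-\|(Z-aI)x\|^2=(1-a^2)(\|x\|^2-\|Zx\|^2)\ge0$. For $\alpha,\eta>0$, set
\[
\widehat N=\Diag(N,N\tr,\zeta_1),\qquad b=(e_1,e_m,1),\qquad b'=(e_m,e_1,1),
\]
\[
\mathcal N=\Diag(\zeta_0,\widehat N),\qquad
J=\Diag\Big(1,-\Big[\begin{array}{cc}0&I\\I&0\end{array}\Big],-1\Big),\qquad
\m n=(\sqrt\alpha,\sqrt\eta\,b').
\]
Then $J\mathcal N$ is symmetric and $J\m n=(\sqrt\alpha,-\sqrt\eta\,b)$. Our basic function on $\R^{2m+2}$ is
\begin{equation}\label{Psi0}
\Psi_0(X)=\tfrac12\langle X,J\mathcal NX\rangle+\tfrac12(\m n\tr X)_+^2 .
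\end{equation}
In this formula the last entry $\zeta_1$ of $\mathcal N$ is replaced by $\zeta_1^{(-)}$. The \emph{driven system} is (\ref{rec}) for $\Psi_0$, with the term $(\m n\tr X_k)_+\m n$ of the gradient replaced by $v_k\m n$. It is linear, with scalar input $v_k$ and output $u_k=\m n\tr X_k$.

\begin{lemma}\label{fragile}
If $m$ is large, and in Case B $h$ is then small, there are algebraic $\alpha,\eta>0$ such that $\Lip(\nabla\Psi_0)<\Lambda$ and the driven system has the following properties.
\begin{itemize}
\item[(i)] It has a solution with $u_k=v_k=\rho_2^k$.
\item[(ii)] Suppose that a solution satisfies $0\le v_k\le(u_k)_+$ for all $k$ and has rate greater than $\rho_1$. Then there is a sequence $R_k$, positive for large $k$, such that
\[
\|(z_k,\xi_k)\|\asymp u_k\asymp\rho_2^kR_k,\qquad R_{k+1}/R_k\to1,\qquad v_k/u_k\to1 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: the coefficients.} Write the driven system as $D\m z_k=\m A\m z_k+\m bv_k$, $u_k=\m c\tr\m z_k$, with $\m z=(z,\xi)$. Let $H(\zeta)=\m c\tr(\zeta I-\m A)^{-1}\m b$. We impose
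\begin{equation}\label{tangent}
H(\zeta_2)=1,\qquad H'(\zeta_2)=0 .
\end{equation}
The first coordinate is decoupled from the others in $\m A$, so these are linear equations in $\alpha,\eta$.

When $\xi$ is absent, $H(\zeta)=\alpha/(\zeta-\zeta_0)-\eta H_0(\zeta)$ with $H_0(\zeta)=\langle b',(\zeta I-\widehat N)^{-1}b\rangle$. Since
\[
(\zeta_2I-N)^{-1}=d^{-1}\big[I+(1-a)(Z+\cdots+Z^{m-1})\big],
\]
the value $H_0(\zeta_2)$ is independent of $m\ge2$, while $-H_0'(\zeta_2)\to\infty$ as $m\to\infty$. The solution of (\ref{tangent}) is therefore
\[
\eta=\frac1{-dH_0'(\zeta_2)-H_0(\zeta_2)}\to0^+,\qquad \alpha=d\,(1+\eta H_0(\zeta_2))\to d .
\]
As $\zeta_0+d=\zeta_2$, both Hessians $J\mathcal N$ and $J\mathcal N+\m n\m n\tr$ have norm at most $\zeta_2+o(1)$. Fix $m$ so that these norms are below $\Lambda$.

In Case B, the $\xi$-block of $\m A$ is $h^{-1}(\Theta-I)+O(1)$ and the off-diagonal blocks are bounded. Hence
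\begin{equation}\label{res}
(\zeta_2I-\m A)^{-1}=\Diag\big((\zeta_2I-\mathcal N)^{-1},0\big)+O(h).
\end{equation}
So the solution $(\alpha,\eta)$ of (\ref{tangent}) changes only by $O(h)$, and the Lipschitz bound persists. In both cases $\m z_k=\rho_2^k(\zeta_2I-\m A)^{-1}\m b$ proves (i).

\emph{Step 2: comparison with a positive system.} Take a solution as in (ii). In Case B, the constants $C,c_1,c_2$ below are independent of $h$. Starting from zero, solve
\[
D\chi_k=\zeta_0\chi_k+v_k,\qquad DY_k=\widehat NY_k+bv_k .
\]
Since $\rho_0>0$ and $\widehat N-\zeta_0I\ge0$ entrywise, we have $Y_k\ge b\chi_k\ge0$. The last entry $W_k$ of $Y_k$ satisfies
\begin{equation}\label{W}
W_{k+1}=\rho_1W_k+hv_k .
\end{equation}
The last coordinate of the driven system has the exact eigenvalue $\rho_1$. Applying its left eigenvector shows that the last entry of $z_k$ equals
\begin{equation}\label{last}
-\sqrt\eta\,(1+O(h))W_k+O(h)\|\xi_k\|+O(\rho_1^k),
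\end{equation}
where the $O(h)$ terms are absent in Case A.

On the other entries of $z$, the matrix $\mathcal N-\zeta_0I$ is nilpotent. So, for a fixed $\zeta'\in(\zeta_0,\zeta_1)$, a suitably weighted norm $\ell_k$ of those entries and of $\xi_k$ obeys
\[
\ell_{k+1}\le(\nu+h\zeta')\ell_k+Ch(v_k+W_k)+O(\rho_1^k).
\]
The weights can be taken independent of $h$, with a small weight on $\xi$. Comparison with (\ref{W}) yields $\|\m z_k\|\le CW_k+O(\rho_1^k)$. The rate exceeds $\rho_1$, so the nondecreasing sequence $W_k/\rho_1^k$ tends to infinity. Consequently, for large $k$,
\begin{equation}\label{growth}
\|\m z_k\|+v_k\le CW_k,\qquad \rho_1W_k\le W_{k+1}\le(\rho_1+Ch)W_k .
\end{equation}

Write $\approx$ for equality up to an error that is $o(W_k)$ in Case A and eventually at most $ChW_k$ in Case B. The equation for $\xi$ and (\ref{growth}) give $\xi_k\approx0$. Apart from its last entry, the difference $z_k-(\sqrt\alpha\chi_k,-\sqrt\eta Y_k)$ is contracted by $\nu+h\zeta'$ and forced by $O(h\|\xi_k\|)$. Together with (\ref{last}), this gives
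\begin{equation}\label{approx}
z_k\approx(\sqrt\alpha\,\chi_k,-\sqrt\eta\,Y_k),\qquad u_k\approx U_k:=\alpha\chi_k-\eta\langle b',Y_k\rangle .
\end{equation}

\emph{Step 3: the output stays positive.} With $c_1=\eta(\zeta_1-\zeta_0)$, entrywise positivity gives
\[
U_{k+1}\le\rho_0U_k+h(\alpha v_k-c_1W_k).
\]
Put $t_k=U_k/W_k$ and $c_2=c_1/(4\alpha)$, and suppose that $t_k\le c_2$ for some large $k$. By (\ref{approx}) and $v_k\le(u_k)_+$, we have $\alpha v_k\le c_1W_k/2$. Hence
\[
t_{k+1}\le\max\Big\{\frac{\rho_0t_k-hc_1/2}{\rho_1},\ \frac{\rho_0t_k-hc_1/2}{\rho_1+Ch}\Big\}.
\]
The right-hand side is an increasing contraction of $t_k$, with fixed point
\[
t_*=-\frac{c_1}{2(\zeta_1-\zeta_0+C)}<0 .
\]
Thus $t_k\le c_2$ from then on, and $\limsup t_k\le t_*$. By (\ref{approx}), eventually $u_k<0$ and so $v_k=0$. This contradicts $W_k/\rho_1^k\to\infty$. Therefore $t_k>c_2$ for all large $k$, and $u_k\asymp W_k\asymp\|\m z_k\|$.

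\emph{Step 4: a concave sequence.} Let $\widetilde R_k=-\m c\tr(\zeta_2I-\m A)^{-2}\m z_k$. The two conditions (\ref{tangent}) give
\begin{equation}\label{concave}
(D-\zeta_2)\widetilde R_k=\m c\tr(\zeta_2I-\m A)^{-1}\m z_k,\qquad (D-\zeta_2)^2\widetilde R_k=v_k-u_k .
\end{equation}
By (\ref{res}), (\ref{approx}) and $H'(\zeta_2)=0$,
\[
\widetilde R_k\approx\eta\big\langle b',(\zeta_2I-\widehat N)^{-2}(Y_k-b\chi_k)\big\rangle\ge\frac{\eta\,(W_k-\chi_k)}{(\zeta_2-\zeta_1)^2}.
\]
Moreover $D(W_k-\chi_k)=\zeta_0(W_k-\chi_k)+(\zeta_1-\zeta_0)W_k$, so (\ref{growth}) implies
\[
\liminf\frac{W_k-\chi_k}{W_k}\ge\frac{\zeta_1-\zeta_0}{\zeta_1-\zeta_0+C}.
\]
Hence $\widetilde R_k\asymp W_k$.

By (\ref{concave}), the sequence $R_k=\widetilde R_k/\rho_2^k$ has second differences $-h^2\rho_2^{-k-2}(u_k-v_k)$. So it is eventually positive and concave. Such a sequence is eventually nondecreasing, satisfies $R_{k+1}/R_k\to1$, and has second differences tending to zero. Since $u_k\asymp\rho_2^kR_k$, it follows that $(u_k-v_k)/u_k\to0$.
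\end{proof}

From now on $m,h,\alpha,\eta$ are fixed, and constants may depend on them. In Case B we take $h$ so small that also $0<\zeta_2^{(\pm)}<\Lambda$, and that a coordinate with $\Psi=j\zeta_0X^2/2$ has spectral radius below $\rho_1$.

\subsection{Simulation by a small perturbation}
In the constructions below, $x,y,c$ denote coordinates of the normal form and no longer refer to (\ref{Prob}). A product of splines need not be a spline, so we first construct the cutoffs that we need.

\begin{lemma}\label{cut}
Let $Q\subset\R^l$ be a polytope and $\mathcal U$ a neighbourhood of $\{0\}\times Q$ in $\R\times\R^l$, with variables $(t,y)$.
\begin{itemize}
\item[(a)] Every quadratic polynomial in $y$ agrees near $\{0\}\times Q$ with a spline compactly supported in $\mathcal U$.
\item[(b)] There is a spline $\psi$, odd in $t$ and compactly supported in $\mathcal U\cap\{|t|\le\frac12\}$, such that $1+\partial_t\psi\ge2|t|$ for $|t|\le\frac12$, and $1+\partial_t\psi$ vanishes exactly on $\{0\}\times Q$.
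\end{itemize}
\end{lemma}
\begin{proof}
Write $Q=\{\ell_i\le0,\ i\ge1\}$ with finitely many affine $\ell_i$, and put $\ell_0=0$. For an affine function $\ell$ that is positive on $Q$, let
\[
B(t,y)=\Big(\ell(y)-\max_{i\ge0}\Big\{M\ell_i(y)+\frac{|t|}{i+1}\Big\}\Big)_+ .
\]
For large $M$, the support of $B$ is compact and its $y$-projection is as close to $Q$ as we wish. For $y\in Q$ we have $B=(\ell(y)-|t|)_+$.

The affine pieces of $B$ have pairwise different $t$-slopes. So each line parallel to the $t$-axis meets their interfaces in finitely many points. By dominated convergence, $\mathcal I(t,y)=\int_{-\infty}^tB(t',y)\,dt'$ is $C^1$. It is quadratic on each polyhedron on which $t$ and these points have a fixed order. Thus $\mathcal I$ is a spline.

(a) First enlarge $Q$ slightly. If $B$ is supported in $|t|\le t_1$, then $\mathcal I(t+2t_1,y)-\mathcal I(t-2t_1,y)$ has compact support and equals $\ell(y)^2$ for $|t|\le t_1$, $y\in Q$. Compressing the $t$-axis puts its support in $\mathcal U$. Such squares $\ell^2$ span all quadratic polynomials.

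(b) Take $\ell=1$ and $\psi_0=\frac12\mathcal I(t+3,y)+\frac12\mathcal I(t-3,y)-\mathcal I(t,y)$. This function is odd in $t$ and supported in $|t|\le4$. Also $1+\partial_t\psi_0\ge1-B\ge\min\{1,|t|\}$, and $1+\partial_t\psi_0$ vanishes exactly on $\{0\}\times Q$. Take $\psi(t,y)=\psi_0(M't,y)/M'$ with $M'\ge8$ large.
\end{proof}

Consider a coordinate of sign $j$ in (\ref{rec}) on which the gradient is $j\zeta_2^{(j)}X_k+v_k$. Divide the $k$th state, output and input by $\rho_2^k$, and split off the dominant eigenvalue. We again obtain a system of the form (\ref{scalar}), with new constants satisfying $\kappa_+>0>\kappa_-$ and $\|\Theta_j\|<1$. We call it a \emph{register} of sign $j$. We use nine registers, with outputs
\[
y=(t,c,x)\in\R\times\R^2\times\R^6 .
\]
The second entry of $c$ has sign $-$, and all other entries have sign $+$.

A Turing machine is \emph{immortal} if it runs forever from some configuration, where the state and the doubly infinite tape are arbitrary. Otherwise it is \emph{mortal}. Hooper \cite{Hooper} proved that no algorithm decides whether a deterministic one-tape machine is immortal.

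\begin{lemma}\label{sim}
Given a Turing machine and a rational $\varepsilon>0$, one can compute, with algebraic data, a symmetric $2\times2$ matrix $G$, a compactly supported spline $\varphi$ on $\R^9$ and a finite union $V$ of disjoint polytopes, with the following properties. We have $\|G\|\le\varepsilon$ and $\Lip(\nabla\varphi)\le\varepsilon$, and near each polytope of $V$ the function $\varphi$ is a quadratic form in $x$. Moreover, for the registers with input $v_k=(0,Gc_k,0)+\nabla\varphi(y_k)$:
\begin{itemize}
\item[(a)] if the machine is immortal, some solution has $y_k\in V$ for all $k\ge0$;
\item[(b)] if some bounded solution defined for all $k\in\mathbb Z$ has $y_k\in V$ throughout, the machine is immortal.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: linear rules.} To the tape symbols assign increasing rational affine contractions of $[0,1]$ onto disjoint subintervals. Prefixing a symbol to a half-tape corresponds to applying its contraction. This codes half-tapes by points of $[0,1]$. Conversely, any point is decoded by inverting the contractions as long as possible and then padding with blanks.

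For each nonhalting combination $i=1,2,\dots$ of a state and the two leading symbols, a machine step acts on a box by increasing affine maps of three coordinates, namely the state number and the two half-tapes. These boxes are disjoint. Add a fourth coordinate in $[0,1]$, which rule $i$ maps increasingly and affinely onto the $i$th of a family of disjoint subintervals. Then the images are disjoint too. Finally, add a new first and a new last coordinate, both equal to $1$.

We obtain disjoint polytopes $Q_i\subset\R^6$ and matrices $M_i=\Diag(M_i',1)$, with $M_i'$ triangular with positive diagonal, such that the $M_iQ_i$ are disjoint. The machine is immortal exactly when there is an infinite \emph{run} $x^l\in Q_{i_l}$, $x^{l+1}=M_{i_l}x^l$.

Choose a positive diagonal $\Delta$ for which $\Delta M_i'$ has distinct diagonal entries. Then $\Delta M_i'=U\Sigma U^{-1}$ with $\Sigma$ positive diagonal, and
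\[
M_i'=\Delta^{-1}(U\Sigma U\tr)(UU\tr)^{-1}.
\]
Hence $M_i=S_{i5}\cdots S_{i1}$ with symmetric positive definite factors, where $S_{i1}$ multiplies the last coordinate by $i$, $S_{i5}=S_{i1}^{-1}$, and the other three fix that coordinate. Applying the fractional powers of these factors in turn moves $Q_i$ to $M_iQ_i$ along a path $Q_i(\theta)$, $0\le\theta\le5$. For each $\theta$ the sets $Q_i(\theta)$ are disjoint, since for $0<\theta<5$ their last coordinates differ. By compactness, their distances are at least $5d_0$ for some computable $d_0\in(0,\frac12)$.

\emph{Step 2: applying a symmetric matrix exactly.} Let $q_0t^2+q_1t+q_2$ annihilate $\Theta_+$, with $q_0+q_1+q_2=1$. In Case A, use the polynomial $t^2$. Let $S$ be symmetric and close to $I$. Start the six $x$-registers at $(z,\xi)=(x,0)$ and apply the inputs
\[
v_l=q_l(S-I)x/\kappa_+,\qquad l=0,1,2 .
\]
After three steps the state is $(Sx,0)$. At step $l$, the output is $(I+\gamma_l(S-I))x$ for a fixed scalar $\gamma_l$, and $z$ has the same form. So $v_l$ is a \emph{symmetric} matrix times the output, and $\xi$ is a matrix times $z$. Both matrices have norm $O(\|S-I\|)$.

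For a large integer $n$, do this $n$ times with each of $S_{i1}^{1/n},\dots,S_{i5}^{1/n}$. This gives symmetric gains $G_{k,i}=O(1/n)$, $0\le k<15n$, which carry $(x,0)$ to $(M_ix,0)$. Along the way, $\xi=\Xi_{k,i}z$ with $\Xi_{k,i}=O(1/n)$ and $\Xi_{0,i}=0$. For $x\in Q_i$, the outputs at step $k$ form a polytope $Q_{k,i}$ within Hausdorff distance $O(1/n)$ of $Q_i(k/(3n))$.

\emph{Step 3: a clock.} Let $\mu=\exp(2\pi{\rm i}/(15n))$. Let $Z_\pm$ be the reciprocals of the transfer functions of the two kinds of register at $\mu$. Then $Z_j=(\mu-1)/\kappa_j+O(n^{-2})$, so ${\rm Im}\,Z_+>0>{\rm Im}\,Z_-$. Put $\gamma=(-{\rm Im}\,Z_+\,{\rm Im}\,Z_-)^{1/2}$ and
\[
G=\left[\begin{array}{cc}{\rm Re}\,Z_+&\gamma\\ \gamma&{\rm Re}\,Z_-\end{array}\right],\qquad
\hat c=\big(1,\ {\rm i}\,{\rm Im}\,Z_+/\gamma\big).
\]
Then $G=O(1/n)$ and $G\hat c=\Diag(Z_+,Z_-)\hat c$. So the two $c$-registers with feedback $G$ have the eigenvalues $\mu,\bar\mu$. For large $n$, their other eigenvalues are close to those of $\Theta_\pm$ and lie inside the unit disc. Their bounded solutions on $\mathbb Z$ therefore have outputs ${\rm Re}(\omega\mu^k\hat c)$, $\omega\in\mathbb C$, and one output determines $\omega$. Put $\bar c_k={\rm Re}(\mu^k\hat c)$. These points are distinct for $0\le k<15n$.

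\emph{Step 4: the spline.} Choose a rational $w>0$ such that these points are more than $4w$ apart, and let
\[
V=\bigcup_{k,i}\ \{0\}\times\{\bar c_k\}\times wQ_{k,i}.
\]
Lemma \ref{cut}(a) gives a spline $\varphi_{k,i}$ that equals $\frac12\langle x,G_{k,i}x\rangle$ near $\{0\}\times\{0\}\times Q_{k,i}$ and is supported within distance $2d_0$ of this set.

We can arrange $\Lip(\nabla\varphi_{k,i})\le C\|G_{k,i}\|$ with $C$ independent of $n$. Indeed, fix a grid of cubes of diameter below $d_0$ in $(c,x)$-space, and replace $\{0\}\times Q_{k,i}$ by the convex hull of the cubes that meet it. The $Q_{k,i}$ lie in a fixed bounded set, so only finitely many hulls can occur. For each hull fix cutoffs of the quadratic monomials, and take linear combinations.

Now define
\[
\varphi(t,c,x)=\sum_{k,i}w^2\varphi_{k,i}\big((t,\,c-\bar c_k,\,x)/w\big).
\]
For large $n$ the summands have disjoint supports, so $\Lip(\nabla\varphi)=O(1/n)\le\varepsilon$.

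\emph{Step 5: correctness.} Given an infinite run, start the $t$-register at zero, the clock on the solution $\bar c_k$, and the $x$-registers at $(wx^0,0)$. Steps 2--4 give (a).

Consider a solution as in (b). By Step 3, after a shift of time, $c_k=\bar c_k$ for all $k$. Thus $x_k\in wQ_{k,i_k}$ for some $i_k$, where first indices are read modulo $15n$. The inputs of the $x$-registers are $O(w/n)$. Since the solution is bounded on $\mathbb Z$, their components $\xi_k$ are $O(w/n)$, and so is $x_{k+1}-x_k$. The constants here do not depend on $n$. For large $n$, the separation in Step 1 therefore forces $i_k$ to be constant during each period.

The deviation $\xi_k'=\xi_k-\Xi_{k,i_k}z_k$ of the $x$-registers then satisfies
\[
\|\xi_{k+1}'\|\le(\|\Theta_+\|+O(1/n))\|\xi_k'\|,
\]
because each step is linear and preserves zero deviation. Being bounded on $\mathbb Z$, the deviation vanishes. Hence the points $x_{15nl}/w$, $l\ge0$, form an infinite run.

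All constants used in choosing $n$ are computable from the rules.
\end{proof}

\subsection{Inapproximability of the convergence factor}
Let $\phi$ be a bounded spline with compactly supported gradient. Put $[\phi](r,y)=r^2\phi(y/r)$ for $r>0$ and $[\phi](r,y)=0$ for $r\le0$. This is a homogeneous spline, and $\|\nabla[\phi]\|\le Cr_+$.

\begin{lemma}\label{reduction}
Let the data be as fixed in Section 2.2. From any Turing machine one can compute an algebraic problem $P$ of the form (\ref{two}), in dimension $2m+12$ and with unique saddle point $0$, such that $\varrho(P)\ge\rho_2$ if the machine is immortal and $\varrho(P)\le\rho_1$ if it is mortal. In Case A, $P\in\mathcal P_L$.
\end{lemma}
\begin{proof}
\emph{Step 1: construction.} Take $G,\varphi,V$ from Lemma \ref{sim} for a small $\varepsilon$. Apply Lemma \ref{cut}(b) to the polytopes of $V$, with disjoint supports, and let $\psi$ be the sum of the resulting splines on $\R\times\R^9$. Define
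\[
\Omega(u,r,y)=\tfrac12u_+^2-\tfrac12r^2+[\psi]\big(r,(u-r,y)\big),\qquad
\mathcal V=\{u=r>0,\ y\in rV\}.
\]
If $r>0$ and $(\theta,y/r)\in{\rm supp}\,\psi$, where $\theta=u/r-1$, then $|\theta|\le\frac12$ and
\begin{equation}\label{loss}
\partial_u\Omega=r(1+\theta+\partial_\theta\psi)\ge\tfrac r2(1+\partial_\theta\psi).
\end{equation}
Elsewhere $\partial_u\Omega=u_+$. Hence $0\le\partial_u\Omega\le Cu_+$. On $\{0\}\times V$ we have $\psi=0$, $\nabla_y\psi=0$ and $\partial_\theta\psi=-1$. Therefore $\nabla\Omega=0$ on $\mathcal V$.

Let $\theta_0>1$ be a rational exceeding the norms of all points of $V$. Let $\Gamma$ be the even spline on $\R$ that equals $\theta^2/2$ on $[0,\theta_0]$, and whose derivative then decreases with slope $-\varepsilon$ until it reaches $0$, where it stays. Since $\Gamma'(\theta)/\theta$ is nonincreasing for $\theta>0$, we have $2\Gamma\ge\theta\Gamma'$. Thus $0\le\partial_u[\Gamma](u,r)\le Cu_+$.

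Append to $X\in\R^{2m+2}$ one coordinate $\tilde r$ of sign $-$ and nine coordinates $\tilde y$ with the signs $j_1,\dots,j_9$ of the registers. For small rationals $\eta_1,\eta_2,\eta_3>0$, write
\[
u=\m n\tr X,\qquad r=\tilde r/\eta_1,\qquad y=\tilde y/(\eta_1\eta_2),\qquad d_j=\zeta_2^{(j)}-\zeta_0\in(0,2),
\]
and set
\begin{align*}
\Psi={}&\Psi_0(X)-\eta_1^2\Big\{\tfrac12\zeta_0r^2+d_-[\Gamma](u,r)+\eta_3\Omega(u,r,y)\Big\}\\
&+\eta_1^2\eta_2^2\Big\{\sum_{l=1}^9j_l\Big(\tfrac12\zeta_0y_l^2+d_{j_l}[\Gamma](r,y_l)\Big)+\tfrac12\langle c,Gc\rangle+[\varphi](r,y)\Big\}.
\end{align*}
The terms with $\Gamma$ make $r$ slow only while it is bounded by a multiple of $u$, and $y$ slow only while it is bounded by a multiple of $r$. The term $\Omega$ weakens the input of the driven system outside $\mathcal V$.

We choose $\varepsilon,\eta_2,\eta_3,\eta_1$ small, in this order. In the variables $(X,\tilde r,\tilde y)$, every Hessian of $\Psi$ is then as close as we wish to a block diagonal matrix consisting of a Hessian of $\Psi_0$ and scalars $\pm\zeta$ with $\zeta_0\le\zeta\le\max_j\zeta_2^{(j)}$. So $\Lip(\nabla\Psi)\le\Lambda$, and Lemma \ref{normal} supplies $P$.

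The $X$-part of any solution of (\ref{rec}) solves the driven system with
\begin{equation}\label{input}
v=u_+-\eta_1^2\big(d_-\partial_u[\Gamma](u,r)+\eta_3\partial_u\Omega\big)\in[0,u_+].
\end{equation}
After the scalings are divided out, the gradient acting on $r$ is
\[
-\zeta_0r+O(\eta_2^2+\eta_3)|r|+O(u_+),
\]
and the gradient acting on $y$ is
\[
\zeta_0\Diag(j_l)y+(0,Gc,0)+O(r_+).
\]
The leading linear terms give spectral radii below $\rho_1$. So there are $\rho<\rho_1$ and norms $\ell_k^r,\ell_k^y$ of the states of these two parts such that
\begin{equation}\label{slave}
\ell^r_{k+1}\le\rho\,\ell^r_k+C(u_k)_+,\qquad \ell^y_{k+1}\le\rho\,\ell^y_k+C\ell^r_k .
\end{equation}
All smallness conditions involve only fixed constants and bounds on explicit splines. Hence the construction is effective.

On $\mathcal V$ we have $\nabla\Omega=0$, every $\Gamma$ is in its quadratic range, and $[\varphi]$ is locally independent of $r$. There, $v=u$, the coordinate $r$ evolves as a register without input, and $y$ evolves as the nine registers with input $(0,Gc,0)+r\nabla\varphi(y/r)$.

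\emph{Step 2: immortal machines.} Combine the solution of Lemma \ref{fragile}(i), the solution $r_k=\rho_2^k$, and $\rho_2^k$ times the solution of Lemma \ref{sim}(a). The result stays in $\mathcal V$, so it solves (\ref{rec}). Thus $\varrho(P)\ge\rho_2$.

\emph{Step 3: mortal machines.} Suppose that some solution has rate greater than $\rho_1$. By (\ref{slave}), so does its $X$-part, and Lemma \ref{fragile}(ii) applies. Using (\ref{slave}) again, the whole state is $O(\rho_2^kR_k)$.

From $v_k/u_k\to1$ and (\ref{input}) we get $\partial_u\Omega(u_k,r_k,y_k)/u_k\to0$. So, for large $k$, we have $r_k>0$ and $(u_k/r_k-1,\,y_k/r_k)\in{\rm supp}\,\psi$. By (\ref{loss}) and compactness, the distance of these points from $\{0\}\times V$ tends to zero.

Divide the state at time $l+k$ by $\rho_2^{l+k}R_l$, and let $l\to\infty$ along a subsequence on which this converges for each $k\in\mathbb Z$. The recursion is continuous and positively homogeneous, and $R_{l+k}/R_l\to1$. So the limit is a bounded solution on $\mathbb Z$ of the recursion normalized by $\rho_2^k$. Its component $u$ is bounded away from zero, and it lies in $\mathcal V$ at all times.

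A register without input that is bounded on $\mathbb Z$ is constant. After scaling, the limit therefore has $r\equiv1$, and its $y$-part satisfies the hypothesis of Lemma \ref{sim}(b). The machine is then immortal. Hence $\varrho(P)\le\rho_1$ for mortal machines.
\end{proof}

We say that an algorithm \emph{separates} $\rho'$ from $\rho''>\rho'$ on a class if, for every problem in it with $\varrho(P)\le\rho'$ or $\varrho(P)\ge\rho''$, it stops and tells which inequality holds.

\begin{theorem}\label{ThA}
Let $s=1$, $|\tau|<1$ and $\sigma_1=\sigma_2=0$, with $\tau$, $\beta>0$ and $L>1$ algebraic. With $\nu,h$ as in (\ref{nuh}), put
\[
\rho_-=\max\{0,\nu-h\},\qquad \rho_+=\nu+h .
\]
Then $\rho_-\le\varrho(P)\le\rho_+$ for every $P\in\mathcal P_L$. Whenever $\rho_-<\rho'<\rho''<\rho_+$, no algorithm separates $\rho'$ from $\rho''$ on $\mathcal P_L$. This holds already in one fixed dimension, depending only on $\tau,L,\rho',\rho''$.
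\end{theorem}
\begin{proof}
For $P\in\mathcal P_L$, the maps $R_f$ and $R_g$ are $\delta$-Lipschitz. So each step of (\ref{DR}) multiplies the distance to the fixed point by a number in $[\rho_-,\rho_+]$. This proves the first claim.

Choose rationals $\zeta_0<\zeta_1$ with $\rho_0,\rho_1\in(\rho_-,\min\{\rho',\nu\})$. Then $-1<\zeta_0<\zeta_1<0$. Choose rationals $\zeta_2<\Lambda<1$ with $\zeta_2>|\zeta_0|$ and $\rho_2\ge\rho''$. Now (\ref{zeta}) holds. By Lemma \ref{reduction}, a separating algorithm would decide immortality, contrary to Hooper's theorem.
\end{proof}

For the classical ADMM, $\rho_-=2L/(L+1)^2$ and $\rho_+=1-\rho_-$. For $L=200$ the thresholds $0.01$ and $0.99$ are admissible, and as $L\to\infty$ the interval fills $(0,1)$.

\begin{theorem}\label{ThB}
Let $p,q\ge1$, and let $(\tau,s)\in\mathcal G$, $\sigma_1,\sigma_2\ge0$ and $\beta>0$ be algebraic. For every integer $K\ge2$ and every sufficiently small rational $h>0$, no algorithm separates $1-h$ from $1-h/K$ on the algebraic problems (\ref{Prob}) with a unique saddle point. Consequently, no algorithm approximates $1/|\log\varrho(P)|$ on this class within any constant factor.
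\end{theorem}
\begin{proof}
Apply Lemma \ref{reduction} in Case B with $\zeta_0=-\frac14$, $\zeta_1=0$ and $\zeta_2=1-1/K$. Then $\rho_1=1-h$ and $\rho_2=1-h/K$, and Hooper's theorem gives the first claim.

By Lemma \ref{fragile}(ii) and (\ref{slave}), all the constructed problems have $\varrho(P)\le\rho_2<1$. Since $(1-h/K)^K\ge1-h$, the values of $1/|\log\varrho(P)|$ for mortal and immortal machines differ by a factor of at least $K$. As $K$ is arbitrary, the second claim follows.
\end{proof}

We finish with two consequences. The first applies to every computable refinement of the estimate in \cite{BCLX}. The second does not involve computability.

\begin{corollary}\label{cor}
Let $(\rho',\rho'')$ be a pair of thresholds from Theorem \ref{ThA}, or the pair $(1-h,1-h/K)$ from Theorem \ref{ThB}, with the corresponding parameters and problem class.
\begin{itemize}
\item[(i)] If an algorithm returns a rational bound $b(P)\ge\varrho(P)$ for every problem of the class, then some problem of the class has $\varrho(P)\le\rho'$ and $b(P)\ge\rho''$.
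\item[(ii)] There are problems $P_t$, $0\le t\le1$, of the form (\ref{two}) such that $\varrho(P_t)\le\rho'$ for all $t<1$ and $\varrho(P_1)\ge\rho''$. Here $g$ is a fixed convex quadratic, $\mathcal Y$ is a fixed subspace, and $f_t$ is a strongly convex spline with two pieces, depending continuously on $t$. In the setting of Theorem \ref{ThA}, all Hessians lie between $(\beta/L)I$ and $\beta LI$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) Otherwise the test $b(P)<\rho''$ would separate the two kinds of problem. In the setting of Theorem \ref{ThA}, first increase $\rho''$ to a rational number below $\rho_+$.

(ii) Multiply the last term of (\ref{Psi0}) by $t$ and apply Lemma \ref{normal}. Every solution solves the driven system with $v_k=t(u_k)_+$. For $t<1$, the conclusion $v_k/u_k\to1$ of Lemma \ref{fragile}(ii) is impossible, so all rates are at most $\rho_1\le\rho'$. For $t=1$, Lemma \ref{fragile}(i) gives the rate $\rho_2\ge\rho''$.
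\end{proof}

\section{Conclusion remark}
Piecewise linear subdifferentials guarantee a linear rate, but no computable bound describes that rate up to a constant factor in the iteration count. This holds for all algebraic parameters with stepsizes in $\mathcal G$, and so on the triangle $\mathcal D$ of \cite{BCLX}. For two blocks with $s=1$, $|\tau|<1$ and no proximal terms, every computable upper bound on $\mathcal P_L$ comes arbitrarily close to the worst factor of the class, or exceeds it, on problems whose true factor is arbitrarily close to the best.

Our examples are degenerate, since all quadratic pieces meet at the solution, and their dimension grows with the gap. They therefore do not conflict with spectral results under strict complementarity. For general parameters we proved an unbounded ratio between two factors close to $1$. We leave open whether the lower threshold can then be kept fixed while the upper one tends to $1$.

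\end{document}
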